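# Hedging in Decentralized Detection and Sharp Bounds for a Linear Programming Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of $N$ detectors, each of which names a hypothesis from its own observation. The team succeeds if at least one detector is correct. We ask what fraction of the value of the Cogill–Lall linear programming relaxation can always be achieved, with no bound on the number of hypotheses. For two detectors the answer is exactly $5/6$. For $N$ detectors, with the relaxation constraining single-detector marginals, it is $1-1/e+1/(e\sqrt{2N})+O(1/N)$. A randomized polynomial-time algorithm attains both bounds in expectation. The guarantees available from maximum coverage are $3/4$ and $1-1/e+\Theta(1/N)$. Assuming the Unique Games Conjecture, we also show that for large fixed $N$ it is NP-hard to improve on $1-1/e$ by more than $O(N^{-1/2})$.

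## 1 Introduction

When a team needs only one of its members to be right, the members should avoid making the same guess. This is called *hedging*. It is difficult without communication, because a detector cannot tell which hypotheses the others are about to name.

Cogill and Lall [6] introduced a linear programming relaxation for discrete team decision problems, and illustrated it on a problem of this kind with two detectors and four hypotheses. The relaxation was exact there. Their general theorem, however, guarantees only a fraction $1/M$ of its value when there are $M$ hypotheses. This suggests a question: how accurate is the relaxation on hedging problems?

We answer this exactly for two detectors and to second order for many detectors. The key fact is that all detectors are trying to name the *same* hypothesis. They can therefore agree in advance on opposing preferences among the hypotheses. We show that random opposing preferences achieve the factors stated in the abstract, and we give matching instances. We then use these instances to bound, under the Unique Games Conjecture, what any efficient method can achieve for large teams.

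## 2 Previous work

The relevant work concerns team problems, coverage problems, and correlated rounding. Team decision problems were studied by Radner [20], and their finite version is NP-hard [21]. The guarantees in [6, 7] apply to all nonnegative objectives, but decay with the number of available decisions. For two decision makers, the feasible set of the relaxation in [6] is the no-signaling polytope of quantum information theory. In that field, the problem in which *all* detectors must be correct is studied in [15].

Our problem is a maximum coverage problem under a partition matroid constraint, with each element lying in $N$ sets. Submodular maximization gives the factor $1-1/e$ [5]. The rounding arguments of [1, 8] give $1-(1-1/N)^N$, which is $3/4$ for $N=2$. This is the best earlier guarantee we know of for unbounded $M$. Semidefinite programming gives better factors for the related MAX 2-SAT problem [4], where decisions are Boolean.

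Our algorithm uses exponential clocks, a standard tool for coordinating samples [18]. Negatively correlated clocks were used for rounding by Harris [9] and developed in [10, 11]. Lemma 2 below is a variant of [9, Lemma 11], and our two-detector clocks are the two-coordinate case of the Dirichlet copula used in [10]. For larger teams we use Latin hypercube samples [16]. Random subsets serve as hard instances for the opposite task, sampling so as to agree, in [3]. Lemma 3 uses the counting argument behind Landau's condition on tournament scores [14]. Our hardness reduction follows the method of Austrin and Mossel [2]. What is new here is the sharp constants, the matching instances, and the $N^{-1/2}$ law.

## 3 Motivating example

Let the true hypothesis $H$ be uniform on $[M]=\{1,\ldots,M\}$. Detector $i\in\{1,2\}$ observes an unordered pair $\{H,D_i\}$. Given $H$, the decoys $D_1,D_2$ are independent and uniform on $[M]\setminus\{H\}$.

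The relaxation has value $1$. It lets each detector name each element of its pair with probability $1/2$. If the pairs share one element, a fair coin decides which detector names it. If the pairs coincide, the detectors name different elements.

Rounding this solution independently gives success probability $3/4$. The best-response rounding of [6] can also give $3/4$, since both elements of each pair are tied. Indeed, for odd $M$ the first detector may break ties according to a regular tournament. It is then correct with probability $1/2$ under every hypothesis, and no response by the second detector achieves more than $3/4$.

Now let the first detector name the smaller element of its pair, and the second the larger. They both fail only if $D_1<H<D_2$, which has probability

$$\frac{\binom M3}{M(M-1)^2}=\frac{M-2}{6(M-1)}.$$

The success probability tends to $5/6$. We will see that this policy is optimal, and that this family of examples is the worst case for two detectors.

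## 4 Main results

### 4.1 Formulation and relaxation

HEDGING PROBLEM: *Given finite sets $Y_1,\ldots,Y_N$ and a probability mass function $p(h,y)$ on $[M]\times Y_1\times\cdots\times Y_N$, find policies $\gamma_i:Y_i\to[M]$ which maximize*

$$J(\gamma)=\sum_{h,y}p(h,y)\,\mathbf 1\{\gamma_i(y_i)=h\text{ for some }i\}.$$

We take $N\ge2$ and make no independence assumptions. An instance is specified by listing the nonzero values of $p$. Its optimal value is denoted $J^*$. Randomized policies are mixtures of deterministic ones, so they cannot exceed $J^*$.

With $u=(u_1,\ldots,u_N)\in[M]^N$, the relaxation is

$$\begin{array}{lll}\text{maximize:}&\sum_{h,y,u}p(h,y)\,\mathbf 1\{h\in\{u_1,\ldots,u_N\}\}\,K_{yu}&\\ \text{subject to:}&\sum_{u:\,u_i=h}K_{yu}=K^i_{y_ih}&\text{for all }i,y,h\\ &K^i\mathbf 1=\mathbf 1&\text{for all }i\\ &K\ge0.&\end{array}\tag{1}$$

For $N=2$ this is the relaxation of [6]. Let $J^{\rm LP}$ be its value. The quantity we wish to determine is

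$$\alpha_N=\inf\, J^*/J^{\rm LP},$$

where the infimum is over all instances with $N$ detectors.

**Lemma 1.** *We have*

$$J^{\rm LP}=\max_{K^i\ge0,\ K^i\mathbf 1=\mathbf 1}\ \sum_{h,y}p(h,y)\min\Big\{1,\sum_iK^i_{y_ih}\Big\}.\tag{2}$$

**Proof:** The union bound shows that the value of (1) is at most that of (2). Conversely, fix stochastic matrices $K^i$ and an observation $y$, and put $\sigma_h=\sum_iK^i_{y_ih}$. The matrix $(K^i_{y_ih})_{i,h}$ lies in the polytope

$$z\ge0,\qquad\sum_hz_{ih}=1,\qquad\lfloor\sigma_h\rfloor\le\sum_iz_{ih}\le\lceil\sigma_h\rceil.$$

Bipartite incidence matrices are totally unimodular, so the vertices are integral, and each describes a decision vector $u$. Writing the matrix as a mixture of vertices defines $K_{yu}$. Under this mixture, the number of detectors naming $h$ lies in $\{\lfloor\sigma_h\rfloor,\lceil\sigma_h\rceil\}$ and has mean $\sigma_h$. It is therefore positive with probability $\min\{1,\sigma_h\}$. ■

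Problem (2) can be written as a linear program of size polynomial in $N$, $M$ and the size of the support of $p$.

### 4.2 A rounding algorithm

Each detector gives every hypothesis one random score, which it uses for all of its observations.

**Algorithm 1.**

1. Solve (2) to obtain $K^1,\ldots,K^N$.

2. For each hypothesis $h$, draw an independent copy $\xi(h)$ of the following vector $\xi$. If $N=2$, let $\xi=(t_1,1-t_1)$. If $N\ge3$, let $\xi_i=(\pi(i)-t_i)/N$. Here $\pi$ is a uniform permutation of $[N]$, the $t_i$ are uniform on $(0,1)$, and all are independent.

3. Let $\gamma_i(y_i)$ be the hypothesis $h$ which maximizes $\xi_i(h)^{1/K^i_{y_ih}}$ among those with $K^i_{y_ih}>0$.

We count sampling and elementary operations on real numbers as single steps. Each $\xi_i$ is uniform on $(0,1)$, so ties have probability zero.

If $w_1,\ldots,w_N$ are bounded, nonnegative, and either all nondecreasing or all nonincreasing, then

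$$\mathbf E\prod_iw_i(\xi_i)\le\prod_i\mathbf E\,w_i(\xi_i).\tag{3}$$

For $N=2$ this is Chebyshev's integral inequality. For $N\ge3$ it follows, after averaging over the $t_i$, from the negative association of the coordinates of a random permutation [12].

Define $f_x(t)=t^{1/x-1}$ for $0<x\le1$, and $f_0=0$. Note that $\int_0^1f_x=x$. For $x\in[0,1]^N$, write $\sigma=\sum_ix_i$, and let

$$\Phi(x)=\mathbf E\prod_i\big(1-f_{x_i}(\xi_i)\big),\qquad\beta_N=\inf_{x:\ 0<\sigma\le1}\frac{1-\Phi(x)}{\sigma}.$$

**Lemma 2.** *Algorithm 1 satisfies $\mathbf EJ(\gamma)\ge\beta_NJ^{\rm LP}$. In particular, $\alpha_N\ge\beta_N$.*

**Proof:** Fix $(h,y)$, and put $a_{ij}=K^i_{y_ij}$ and $x_i=a_{ih}$. Condition on $\xi(h)$. A detector with $x_i=0$ never names $h$. A detector with $x_i>0$ fails to name $h$ exactly when

$$\xi_i(j)>\xi_i(h)^{a_{ij}/x_i}\tag{4}$$

for some $j\ne h$.

Fix one $j\neq h$ and condition also on all the other score vectors. All detectors fail exactly when (4) holds for this $j$ and every detector that has not already failed. By (3), the probability of this does not decrease if $\xi(j)$ is replaced by a vector of independent uniform variables.

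Make this replacement for each $j\ne h$ in turn. The detectors are then independent given $\xi(h)$. A detector with $x_i>0$ names $h$ with probability

$$\prod_{j\ne h}\xi_i(h)^{a_{ij}/x_i}=f_{x_i}(\xi_i(h)).$$

Hence the original probability that no detector names $h$ is at most $\Phi(x)$.

The function $\Phi$ is nonincreasing in each coordinate. Replacing $x$ by $x/\sigma$ when $\sigma>1$, we obtain $1-\Phi(x)\ge\beta_N\min\{1,\sigma\}$ for all $x$. Now multiply by $p(h,y)$, sum, and apply Lemma 1. ■

### 4.3 Worst-case instances

For $2\le k\le\min\{N,M\}$, define the instance $I(N,k,M)$ as follows. The hypothesis $H$ is uniform on $[M]$. Independently, a uniform set $S$ of $k$ detectors is made *active*. Each active detector observes a list $L_i$, drawn independently and uniformly from the $k$-subsets of $[M]$ that contain $H$. The other detectors observe a blank symbol. The example of Section 3 is $I(2,2,M)$.

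Giving weight $1/k$ to each element of each list shows, by Lemma 1, that $J^{\rm LP}=1$.

We may assume that active detectors name elements of their lists, since other guesses are always wrong. Let $q_i(h)$ be the fraction of the lists containing $h$ from which detector $i$ selects $h$. An inactive detector is correct with probability $1/M$, so

$$J(\gamma)\le1-\frac1M\sum_h\mathbf E_S\prod_{i\in S}\big(1-q_i(h)\big)+\frac{N-k}M.\tag{5}$$

Hedging requires $q_i(h)$ to vary with $h$. The next lemma limits this variation.

**Lemma 3.** *For any rule selecting one element from each list, the fractions $q(h)$ satisfy*

$$\frac1M\sum_hq(h)=\frac1k,\qquad\frac1M\sum_hq(h)^2\le\frac1M\sum_{j=0}^{M-1}\Big(\frac j{M-1}\Big)^{2k-2}\le\frac1{2k-1}+\frac1M.$$

**Proof:** For $A\subseteq[M]$, the number of lists whose selected element lies in $A$ is $\binom{M-1}{k-1}\sum_{h\in A}q(h)$. Taking $A=[M]$ gives the mean.

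In general, this number is at most the number of lists meeting $A$, which depends only on $|A|$. The rule selecting the smallest element attains this bound for every $A=\{1,\ldots,r\}$. Its fractions

$$q^*(h)=\binom{M-h}{k-1}\Big/\binom{M-1}{k-1}\le\Big(\frac{M-h}{M-1}\Big)^{k-1}$$

therefore majorize $q$, and so $\sum_h q(h)^2\le\sum_h q^*(h)^2$. For the last inequality, separate the term $j=M-1$ and compare the others with $\int_0^1t^{2k-2}dt$. ■

### 4.4 The sharp bound for two detectors

**Theorem 1.** *For two detectors, Algorithm 1 satisfies $\mathbf EJ(\gamma)\ge\frac56J^{\rm LP}$, and $\alpha_2=5/6$. The infimum is approached by instances whose observations are independent and identically distributed given the hypothesis.*

**Proof:** We first show that $\beta_2\ge5/6$. If $x_1$ or $x_2$ is zero, then $1-\Phi(x)=\sigma$. Otherwise, put $a=1/x_1$ and $b=1/x_2$. Then

$$1-\Phi(x)=\sigma-\int_0^1t^{a-1}(1-t)^{b-1}dt=\sigma\left(1-\frac{\Gamma(a+1)\Gamma(b+1)}{\Gamma(a+b+1)}\right).$$

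The condition $\sigma\le1$ gives $ab\ge a+b\ge4$. By Euler's product for the gamma function,

$$\frac{\Gamma(a+b+1)}{\Gamma(a+1)\Gamma(b+1)}=\prod_{n\ge1}\Big(1+\frac{ab}{n(n+a+b)}\Big)\ge\prod_{n\ge1}\Big(1+\frac4{n(n+4)}\Big).$$

The last product is the case $a=b=2$, and equals $\binom42=6$. Thus $\beta_2\ge5/6$, and Lemma 2 gives the guarantee.

Now take any policy for $I(2,2,M)$. By Lemma 3, each $q_i(H)$ has mean $1/2$ and variance at most $(M+1)/(12(M-1))$. By the Cauchy–Schwarz inequality, the probability of failure is

$$\frac14+\operatorname{Cov}\big(q_1(H),q_2(H)\big)\ge\frac14-\frac{M+1}{12(M-1)}=\frac{M-2}{6(M-1)}.$$

Letting $M\to\infty$ gives $\alpha_2\le5/6$. ■

Theorem 1 also says that no-signaling resources, including entanglement, can raise the success probability of two hedging detectors by a factor of at most $6/5$. For general no-signaling resources this factor is sharp.

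### 4.5 The sharp bound for many detectors

We need an upper bound on $\Phi$ and a lower bound on the product in (5), both accurate to within $O(1/N)$.

**Lemma 4.** *Let $N\ge3$ and $\kappa=\sqrt{2N}$. If $\sigma\le1$, then*

$$\Phi(x)\le\frac1N+\exp\Big(-\sigma-\frac{3\sigma-1}{2\kappa}+\frac3N\Big).$$

**Proof:** For $c\in[N]$, let $F_i(c)$ be the average of $f_{x_i}$ over $((c-1)/N,c/N)$. We regard $F_i$ also as a step function on $(0,1)$, and use the inner product and norm of $L^2(0,1)$. Put

$$G_r=\sum_{j\le r}F_j,\qquad G=G_N,\qquad Z_r=\mathbf E\prod_{j\le r}\big(1-F_j(\pi(j))\big).$$

Then $Z_0=1$ and $Z_N=\Phi(x)$.

*A recursion for $Z_r$.* Fix $r<N$ and $c$. Let $Z_r^c$ be the expectation of the same product given that $c\notin\{\pi(1),\ldots,\pi(r)\}$. Let $Z_{r,j}^c$ be this conditional expectation with the $j$th factor omitted. The remaining factors have the same law when we condition instead on $\pi(j)=c$. Splitting according to $\pi^{-1}(c)$ therefore gives

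$$Z_r=\Big(1-\frac rN\Big)Z_r^c+\frac1N\sum_{j\le r}\big(1-F_j(c)\big)Z_{r,j}^c.$$

We have $Z_{r,j}^c\ge Z_r^c$. We also have $\sum_j(Z_{r,j}^c-Z_r^c)\le1$, because $\sum_jv_j\prod_{l\ne j}(1-v_l)\le1$ for any $v_j\in[0,1]$. Hence

$$Z_r\le Z_r^c\Big(1-\frac{G_r(c)}N\Big)+\frac1N.$$

Put $\Delta_r=Z_r-1/N$. The lemma is immediate if $\Delta_N\le0$. Since $Z_r$ is nonincreasing, we may assume that every $\Delta_r$ is positive. As $0\le G_r(c)<N$, the last display gives $Z_r^c\ge\Delta_r(1+G_r(c)/N)$. Conditioning on $\pi(r+1)$, we obtain

$$\Delta_{r+1}=\Delta_r-\frac1N\sum_cF_{r+1}(c)Z_r^c\le\Delta_r\Big(1-x_{r+1}-\frac{\langle F_{r+1},G_r\rangle}N\Big).$$

Multiply these inequalities, using $1-v\le e^{-v-v^2/2}$ for $0\le v<1$. Since

$$2\sum_{r<N}\langle F_{r+1},G_r\rangle=\|G\|^2-\sum_i\|F_i\|^2\ge\|G\|^2-\sigma,$$

we find that

$$\Phi(x)\le\frac1N+e^{-\Lambda},\qquad\Lambda=\sigma+\frac12\sum_ix_i^2+\frac{\|G\|^2-\sigma}{2N}.\tag{6}$$

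*A lower bound on $\Lambda$.* Let $\varphi$ be the step function obtained by averaging $t^{\kappa-1}$ over the same intervals. Since $\kappa\ge2$, we have $|\varphi(t)-t^{\kappa-1}|\le\kappa/N$. Consequently,

$$\langle G,\varphi\rangle=\sum_i\int_0^1f_{x_i}\varphi\ge\sum_i\frac{x_i}{1+(\kappa-1)x_i}-\frac{\kappa\sigma}N.$$

Also $\kappa^2\|\varphi\|^2\le\kappa^2/(2\kappa-1)\le(\kappa+1)/2$. Expanding $\|G-\kappa\varphi\|^2\ge0$, and using $\kappa^2=2N$ and $\sigma\le1$, gives

$$\|G\|^2-\sigma\ge2\kappa\sum_i\frac{x_i}{1+\kappa x_i}-\frac\kappa2-\frac{11}2.$$

Therefore

$$\Lambda\ge\sigma+\sum_i\frac{x_i}\kappa\Big(\frac{\kappa x_i}2+\frac2{1+\kappa x_i}\Big)-\frac1{2\kappa}-\frac3N.$$

The lemma follows because $z/2+2/(1+z)\ge3/2$ for $z\ge0$. ■

Inequality (6) shows where the square root comes from. If $k$ detectors have $x_i=1/k$ and the rest have $x_i=0$, then $\Lambda$ is about $1+1/(2k)+k/(4N)$. The term $1/(2k)$ is also present under independent rounding, and $k/(4N)$ is the gain from hedging. Their sum is smallest at $k=\sqrt{2N}$.

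**Lemma 5.** *Let $q_1,\ldots,q_N\in[0,1]$ have mean $m$ and mean square $s$. Let $Q_j=\mathbf E\prod_{i\in S}(1-q_i)$, where $S$ is a uniform $j$-subset of $[N]$. For $3\le k\le N$ and $C=\sum_{j=1}^{k-1}j/(N-j)$,*

$$Q_k\ge\Big(1-m-\frac{Cs}k\Big)_+^k-\frac{C^2}{(k-2)^2}.$$

**Proof:** Write $w(S)=\prod_{i\in S}(1-q_i)$, and let $1\le j<N$. Adding a uniform new element to a uniform $j$-subset $S$ gives

$$Q_{j+1}=\mathbf E\left[w(S)\Big(1-\frac{Nm-\sum_{i\in S}q_i}{N-j}\Big)\right].$$

Fix $i$. Remove $i$ from $S$ if it is present, and otherwise remove a uniform element. The result is a uniform $(j-1)$-subset of $[N]\setminus\{i\}$, and $w$ has not decreased. Thus $\mathbf E[w(S\setminus\{i\})\mid i\in S]\ge Q_j$, and

$$\mathbf E\Big[w(S)\sum_{i\in S}q_i\Big]\ge\frac jN\sum_iq_i(1-q_i)\,Q_j=j(m-s)Q_j.$$

It follows that

$$Q_{j+1}\ge(1-m)Q_j-\frac{js}{N-j}\,Q_j.$$

Maclaurin's inequality gives $Q_j\le(1-m)^j$. By induction from $Q_1=1-m$,

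$$Q_k\ge(1-m)^k-Cs(1-m)^{k-1}.$$

Taylor's theorem, applied to $v\mapsto(1-m-v)_+^k$, shows that the right side is at least

$$\Big(1-m-\frac{Cs}k\Big)_+^k-\frac{C^2s^2}2(1-m)^{k-2}.$$

Finally, $s\le m$ and $m^2e^{-(k-2)m}\le(k-2)^{-2}$. ■

**Theorem 2.** *For every $N\ge2$, we have $\alpha_N\ge\beta_N>1-(1-1/N)^N$. As $N\to\infty$, both the worst-case ratio $\alpha_N$ and the guarantee $\beta_N$ of Algorithm 1 equal*

$$1-\frac1e+\frac1{e\sqrt{2N}}+O\Big(\frac1N\Big).$$

**Proof:** *Strict improvement.* Theorem 1 covers $N=2$, so let $N\ge3$. By (3),

$$\Phi(x)\le\prod_i(1-x_i)\le(1-\sigma/N)^N.\tag{7}$$

The second inequality is strict unless the $x_i$ are equal, and $(1-(1-\sigma/N)^N)/\sigma$ is strictly decreasing on $(0,1]$. Hence $(1-\Phi(x))/\sigma>1-(1-1/N)^N$, except possibly when every $x_i=1/N$.

At that point $\Phi(x)=\prod_c(1-F_1(c))$. This is less than $(1-1/N)^N$, because $F_1$ has mean $1/N$ and is not constant. The ratio is continuous on the compact set $1/2\le\sigma\le1$, and (7) gives a uniform margin for $\sigma\le1/2$. The inequality therefore remains strict for the infimum.

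*Lower bound.* Let

$$\psi(\sigma)=1-\frac1N-\exp\Big(-\sigma-\frac{3\sigma-1}{2\kappa}+\frac3N\Big).$$

This function is concave and tends to $1-e^{-\sigma}$ as $N\to\infty$. For large $N$ we thus have $\psi(1/2)\ge\psi(1)/2$ and $2(1-e^{-1/2})\ge\psi(1)$.

For $1/2\le\sigma\le1$, Lemma 4 and concavity give $1-\Phi(x)\ge\psi(1)\sigma$. For $\sigma\le1/2$, inequality (7) gives $1-\Phi(x)\ge1-e^{-\sigma}\ge\psi(1)\sigma$. Therefore

$$\beta_N\ge\psi(1)=1-\frac1e+\frac1{e\kappa}+O\Big(\frac1N\Big).$$

*Upper bound.* Take $k=\lceil\kappa\rceil$ and $M=N^2$, and write $I_N=I(N,k,M)$. The constant in Lemma 5 is then

$$C=\frac{k(k-1)}{2N}\big(1+O(k/N)\big)=1+O(1/k).$$

Fix a policy and apply Lemma 5 to $q_1(h),\ldots,q_N(h)$ for each $h$. By Lemma 3, the average of $m$ over $h$ is $1/k$, and the average of $s$ is at most $1/(2k-1)+1/M$. By Jensen's inequality, the average of $Q_k$ is at least

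$$\Big(1-\frac1k-\frac1{2k^2}-O(k^{-3})\Big)^k-O(k^{-2})=\frac1e\Big(1-\frac1k\Big)+O(k^{-2}).$$

Substituting in (5), and using $1/k=1/\kappa+O(1/N)$, gives

$$J^*(I_N)\le1-\frac1e+\frac1{e\kappa}+O\Big(\frac1N\Big).\tag{8}$$

Since $J^{\rm LP}(I_N)=1$, we have $\beta_N\le\alpha_N\le J^*(I_N)$, which completes the proof. ■

### 4.6 Complexity

A stronger relaxation might beat Theorem 2. We now show that, under the Unique Games Conjecture, it is NP-hard to improve the order of the second term.

A unique game is a bipartite graph with a permutation $\rho_{ab}$ of $[R]$ on each edge $(a,b)$. A labeling $\ell$ of the vertices satisfies this edge if $\rho_{ab}(\ell(b))=\ell(a)$. The value of the game is the largest fraction of edges that can be satisfied. The conjecture [13] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced in [19], but we keep the conjecture as an explicit assumption.

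For $g:\Omega^R\to[0,1]$, with the uniform measure on a finite set $\Omega$, let $\mathrm{Inf}^{\le d}_r(g)$ be the degree-$d$ influence of coordinate $r$, as defined in [2]. It is convex in $g$, lies in $[0,1]$, is unchanged when $g$ is replaced by $1-g$, and sums over $r$ to at most $d$. We use the following case of a theorem of Mossel [17], stated as Theorem 2.5 in the arXiv version of [2].

> Let $\mu$ be a pairwise independent distribution on a finite product $\Omega_1\times\cdots\times\Omega_k$, with uniform marginals and full support. For each $\epsilon>0$ there are $\tau,d>0$, independent of $R$, with the following property. If $g_i:\Omega_i^R\to[0,1]$ satisfy $\mathrm{Inf}_r^{\le d}(g_i)<\tau$ for all $i$ and $r$, then $|\mathbf E\prod_ig_i-\prod_i\mathbf Eg_i|\le\epsilon$ under $\mu^{\otimes R}$.

**Theorem 3.** *Assume the Unique Games Conjecture. There is a constant $c_0$ such that, for each sufficiently large fixed $N$, it is NP-hard to approximate $J^*$ within the factor*

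$$1-\frac1e+\frac1{\sqrt{2N}}+\frac{c_0}N.$$

**Proof:** Draw $H$, $S$ and the lists $L_i$ as in $I_N$. Define a distribution $\mu$ on $\prod_{i\in S}L_i$ as follows. Let $W\subseteq S$ be all of $S$ with probability $1/k^2$, a uniform singleton with probability $1-1/k$, and empty otherwise. Set the coordinates in $W$ to $H$, and draw the others independently and uniformly from $L_i\setminus\{H\}$. Finally, with probability $1/(2k^2)$, replace the whole vector by a uniform one.

A given index lies in $W$ with probability $1/k$, and a given pair with probability $1/k^2$. So $\mu$ is pairwise independent, with uniform marginals and full support. Some coordinate equals $H$ with probability at least $1-1/k+1/(2k^2)$. Up to relabeling, $\mu$ depends only on $k$. Let $\tau,d$ be given by Mossel's theorem for $\epsilon=1/N$.

*The reduction.* Given a unique game, let $a$ be the left endpoint of a uniform edge, and let $b_i$, $i\in S$, be independent uniform neighbors of $a$. Draw strings $z_i\in L_i^R$ jointly from $\mu^{\otimes R}$. Active detector $i$ observes $(L_i,b_i,z_i\circ\rho_{ab_i})$, and the others observe a blank. For fixed $N$ and $R$, this hedging problem can be written down in polynomial time.

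*Games of large value.* Suppose that $\ell$ satisfies a fraction at least $1-\eta$ of the edges, with $\eta\le1/(2k^3)$. Let each active detector name coordinate $\ell(b_i)$ of its observed string. With probability at least $1-k\eta$, all $k$ edges are satisfied, and each active detector names $z_i(\ell(a))$. Hence $J^*\ge1-1/k$.

*Games of small value.* Suppose that the game has value at most $\eta$. Fix a policy in which active detectors name elements of their lists. For each triple $\theta=(i,L,h)$ with $h\in L$, define functions on $L^R$ by

$$g_{b,\theta}(z)=\mathbf 1\{\gamma_i(L,b,z)=h\},\qquad g_{a,\theta}(z)=\mathbf E_b\,g_{b,\theta}(z\circ\rho_{ab}),$$

where $b$ is a uniform neighbor of $a$. The number $T$ of triples depends only on $N$. Call $a$ *bad* if $\mathrm{Inf}^{\le d}_r(g_{a,\theta})\ge\tau$ for some $r$ and $\theta$.

Label each bad vertex with such an $r$. For each $b$, at most $2dT/\tau$ coordinates have degree-$d$ influence at least $\tau/2$ on some $g_{b,\theta}$. Label $b$ with a uniform one of these candidates, and label all remaining vertices arbitrarily.

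By convexity, if $a$ is bad and has label $r$, then $\rho_{ab}^{-1}(r)$ is a candidate for a fraction at least $\tau/2$ of its neighbors $b$. The expected fraction of satisfied edges is thus at least $\mathbf{Prob}\{a\text{ is bad}\}\,\tau^2/(4dT)$. Taking $\eta<\epsilon\tau^2/(4dT)$ ensures that $a$ is bad with probability at most $\epsilon$.

Now fix an $a$ which is not bad. Given $H$, $S$ and the lists, all active detectors fail with probability

$$\mathbf E\prod_{i\in S}\big(1-g_{a,(i,L_i,H)}(z_i)\big)\ge\prod_{i\in S}\big(1-\mathbf Eg_{a,(i,L_i,H)}\big)-\epsilon.$$

The numbers $\mathbf Eg_{a,(i,L,h)}$ sum to one over $h\in L$, so they define an independently randomized policy for $I_N$. The product on the right therefore has average at least $1-J^*(I_N)$. Adding the contributions of bad vertices and inactive detectors gives

$$J^*\le J^*(I_N)+2\epsilon+N/M=J^*(I_N)+3/N.$$

By (8), the ratio of this bound to $1-1/k$ is at most $1-1/e+1/\sqrt{2N}+O(1/N)$. ■

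## 5 Numerical example

We run Algorithm 1 on $I(2,2,5)$, starting from the solution of (2) that is uniform on each pair. The first detector then names the element of its pair with the larger score $\xi_1$, and the second names the element with the smaller. One draw of the scores gives the following probabilities, conditional on $H=h$.

| $h$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Score $\xi_1(h)$ | 0.83 | 0.12 | 0.55 | 0.97 | 0.31 |
| First detector correct | 3/4 | 0 | 1/2 | 1 | 1/4 |
| Second detector correct | 1/4 | 1 | 1/2 | 0 | 3/4 |
| Both wrong | 3/16 | 0 | 1/4 | 0 | 3/16 |

The success probability is $7/8$, which is optimal by the proof of Theorem 1. Two regular tournaments form a person-by-person optimal policy with value $3/4$. Two identical rankings achieve only $5/8$.

In all three policies, each detector uses a maximum a-posteriori rule and is correct half the time. The differences come entirely from how their preferences are aligned.

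## 6 Conclusions

For the objective that at least one detector be correct, the worst-case accuracy of the relaxation (1) is $5/6$ with two detectors and $1-1/e+1/(e\sqrt{2N})+O(1/N)$ with $N$ detectors. Random opposing preferences attain these factors. Under the Unique Games Conjecture, it is NP-hard to improve the second term by more than a factor $e+o(1)$.

We have not determined $\alpha_N$ for any fixed $N\ge3$, nor the exact dependence on $M$. Our hardness result does not cover two detectors, so a semidefinite relaxation may beat $5/6$. It also remains open where the best coefficient of $1/\sqrt{2N}$ achievable in polynomial time lies between $1/e$ and $1$.
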